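# Axiomatic Inference with Choice Functions Can Require Large Option Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coherence axioms for choice functions can be used as rules for deriving new choices from earlier ones. We ask how large the option sets in such a derivation must become. Suppose that there are $d$ states, that the assessed option sets have at most $k$ options, and that the conclusion has at most $q$. For two states, sets of size $\max\{k,q,10\}$ suffice. For all $d\ge3$ and $k\ge3$, we construct a consistent assessment and a conclusion for which every derivation passes through a set of size $\Omega(kdq)$. We also prove that size $kd^2q$ always suffices, however many option sets are assessed. The worst case is therefore of order $kq$ for every fixed $d\ge3$. For inferences that survive a small increase of all assessed rewards, size $k+2q$ suffices, but exponentially many steps can be needed, already for three states.

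## 1 Introduction

A decision maker who has made some choices is, if she wants to be coherent, committed to others. The axioms of De Bock and De Cooman [5,6] make this precise, and the commitments they impose form the natural extension of her earlier choices. Decadt, De Bock and De Cooman [8] gave an algorithm that computes this extension. Since it runs through the Cartesian product of the assessed option sets, they also developed rules for shrinking these sets. For two states, their rules leave at most two options in every set. Later work refines the algorithm [9] and adapts the approach to E-admissibility [10].

We study how far the idea of keeping option sets small can be taken. We allow the axioms to be applied in any order, with arbitrary new options and with free reuse of intermediate conclusions, and we measure the largest option set that occurs. With three or more states, it turns out that the sets may have to grow: their size can be forced up to a constant multiple of the *product* of the size of the assessed sets, the size of the conclusion and the number of states. For a fixed number of states, we show that this is the worst that can happen.

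These results also tell us on which option sets the axioms must be imposed to guarantee coherent choices from small sets. A similar question about the length of cancellation conditions is classical in comparative probability [11,12]. For choice functions, the constructive description of the natural extension in [5] uses sets with one option for every tuple in a Cartesian product. We know of no earlier bound that is independent of the number of assessed sets, nor of a non-trivial lower bound. A connection with propositional logic was developed in [7]. Our lower bounds use methods from the study of resolution, due to Chvátal and Szemerédi [4] and to Ben-Sasson and Wigderson [2].

Section 2 recalls the framework and Section 3 introduces derivations. Section 4 presents the lower bound and Section 5 the upper bound. Section 6 considers inferences that do not depend on ties, and Section 7 concludes. The proofs are in the Appendix.

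## 2 Choice functions and natural extension

Let $\mathcal X=\{1,\dots,d\}$ be a set of $d\ge2$ states. An *option* is an element of $\mathscr V=\mathbb R^d$, and we identify real numbers with constant options. Options are ordered pointwise, and $\mathscr V_{>0}$ is the set of all $u\ge0$ with $u\ne0$. An *option set* is a finite, possibly empty, subset of $\mathscr V$.

A choice function selects a subset of every option set and rejects the rest. A coherent choice function is determined by its *desirable option sets*: the sets $A$ for which $0$ is rejected from $A\cup\{0\}$. We work with these throughout, and refer to [8, Section 4] for the translation.

Write $\mathbb R^{n,+}$ for the non-negative, non-zero vectors in $\mathbb R^n$, and let $\boldsymbol\lambda\mathbf u=\sum_j\lambda_ju_j$. A collection $K$ of option sets is *coherent* if, for all $A,B\in K$:

- **K₀.** $A\setminus\{0\}\in K$;
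- **K₁.** $\{0\}\notin K$;
- **K₂.** $\{u\}\in K$ for all $u\in\mathscr V_{>0}$;
- **K₃.** $\{\boldsymbol\lambda(\mathbf u)\mathbf u:\mathbf u\in A\times B\}\in K$ for all $\boldsymbol\lambda\colon A\times B\to\mathbb R^{2,+}$;
- **K₄.** every option set that includes $A$ belongs to $K$.

An *assessment* $\mathcal A$ is any collection of option sets. It is *consistent* if some coherent $K$ includes it. Its *natural extension* $\operatorname{Ex}(\mathcal A)$ is the intersection of all such $K$, which is then coherent. If $\mathcal A$ is inconsistent, $\operatorname{Ex}(\mathcal A)$ contains all option sets.

By a *convex cone*, we mean a possibly empty set that is closed under addition and under multiplication by strictly positive scalars. We call it a *coherent cone* if it includes $\mathscr V_{>0}$ and does not contain $0$. We will use two known results. The first is the easy half of the representation theorem in [6].

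**Lemma 1.** *If a coherent cone $D$ meets every set in $\mathcal A$, then $\mathcal A$ is consistent and $D$ meets every set in $\operatorname{Ex}(\mathcal A)$.*

**Theorem 2** ([8, Section 5]). *Let $\mathcal A=\{A_1,\dots,A_n\}$, with $n\ge1$. Then $S\in\operatorname{Ex}(\mathcal A)$ if and only if $S$ meets $\mathscr V_{>0}$ or, for every $\mathbf u\in\times_{j=1}^nA_j$, there are $s\in S\cup\{0\}$ and $\boldsymbol\lambda\in\mathbb R^{n,+}$ with $\boldsymbol\lambda\mathbf u\le s$.*

*Example 1.1.* A dealer considers contracts whose profit depends on which of three scenarios occurs:
$$u_1=(4,-7,3),\quad u_2=(5,-8,3),\quad u_3=(2,-5,3),\quad v_1=(10,-9,2),\quad v_2=(6,-7,2).$$
On three occasions, she has rejected the option $0$ of signing nothing. This gives the assessment $\mathcal A=\{\{u_1,v_1\},\{u_2,v_2\},\{u_3\}\}$. She is now offered $s_1=(1,-2,1)$ and $s_2=(4,-4,1)$. Since
$$u_1+u_3=6s_1,\qquad u_2+2u_3=9s_1,\qquad v_1+v_2=4s_2,$$
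Theorem 2 shows that $S=\{s_1,s_2\}$ belongs to $\operatorname{Ex}(\mathcal A)$. She should therefore reject $0$ again. ◊

## 3 Derivations

Every axiom except K₁ produces a desirable option set from at most two others.

**Definition 3.** *A* derivation *of $S$ from $\mathcal A$ is a finite sequence of option sets that ends with $S$, in which every set belongs to $\mathcal A$ or is obtained from earlier sets by K₀, K₂, K₃ or K₄. Its* width *is the size of its largest set, and its* length *is its number of sets.*

**Proposition 4.** *An option set belongs to $\operatorname{Ex}(\mathcal A)$ if and only if it has a derivation from $\mathcal A$.*

*Example 1.2.* Applying K₃ to $\{u_1,v_1\}$ and $\{u_2,v_2\}$ gives $\{u_1,u_2,s_2\}$. Combining this set with $\{u_3\}$ gives $S$. This derivation has width three. If we use $\{u_3\}$ first, we get $\{s_1,v_1\}$ and $\{s_1,v_2\}$, and then $S$, in width two. ◊

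We are interested in the width that the best derivation achieves. For positive integers $k$ and $q$, let $w(d,k,q)$ be the least $w$ with the following property: if $\mathcal A$ is an assessment on $d$ states whose sets have at most $k$ options, then every $S\in\operatorname{Ex}(\mathcal A)$ with at most $q$ options has a derivation from $\mathcal A$ of width at most $w$. The number of assessed sets is unrestricted, so it is not evident that $w(d,k,q)$ is finite.

For two states, the simplification rules of [8] make growth essentially unnecessary.

**Proposition 5.** *For all $d\ge2$, we have $w(d,k,q)\ge\max\{k,q\}$. Moreover, $w(2,k,q)\le\max\{k,q,10\}$.*

## 4 A lower bound for three or more states

Our lower bound does not depend on the particular form of the axioms. It holds for all valid rules with a bounded number of premises.

**Definition 6.** *An* $r$-derivation *of $S$ from $\mathcal A$ is a finite sequence of option sets that ends with $S$, in which every set belongs to $\mathcal A$ or to the natural extension of a collection of at most $r$ earlier sets. Width and length are defined as before.*

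Every derivation is a $2$-derivation. An $r$-derivation may also replace any option set by an equivalent one, and may apply the algorithm of [8] to any $r$ sets that have been obtained so far.

**Theorem 7.** *There is an absolute constant $\kappa>0$ with the following property. For all $d\ge3$, $k\ge3$ and $q\ge1$, there are*

- *a consistent assessment $\mathcal A$ on $d$ states, with at most $15dq$ sets of at most $k$ options each, and*
- *a set $S\in\operatorname{Ex}(\mathcal A)$ with $q$ options,*

*such that, for every $r\ge2$, every $r$-derivation of $S$ from $\mathcal A$ has width at least $\kappa kdq/r$.*

This assessment contains at most $15kdq$ options in total. So every derivation contains a single set whose size is a constant fraction of that total. The construction rests on options that serve the same purpose but cannot be merged.

*Example 1.3.* Both $u_1$ and $u_2$ serve to produce $s_1$ from $u_3$. Can one option take their place? Let $P$ be the set of options whose rewards have a positive sum. For $j=1,2,3$, the set $D_j=P\cup\{\lambda u_j:\lambda>0\}$ is a coherent cone. By Lemma 1, any singleton $\{f\}$ that follows from $\{u_1,u_2\}$ has $f\in D_1\cap D_2=P$. But then $D_3$ contains $f$ and $u_3$ and not $s_1$, so $\{f\}$ and $\{u_3\}$ do not yield $\{s_1\}$. ◊

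In the proof, we create about $d/2$ independent places where this happens for each of the $q$ options in the conclusion. We then connect these places in such a way that any derivation must keep track of a constant fraction of them at once. Each place that it keeps track of costs about $k/3$ options.

## 5 An upper bound for all assessments

One might expect that assessing more option sets could force the width up indefinitely. This is not the case.

**Theorem 8.** *For all $d\ge2$ and $k,q\ge1$,*
$$w(d,k,q)\le k+q\Big(d+1+(k-1)\tbinom d2\Big)\le kd^2q .$$

Together with Theorem 7 and Proposition 5, this settles the dependence on $k$ and $q$.

**Corollary 9.** *For every fixed $d\ge3$, we have $w(d,k,q)=\Theta(kq)$.*

The two bounds can also be read as statements about the axioms themselves. Consider a decision maker who only contemplates option sets up to some size, and who respects the axioms on those.

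**Definition 10.** *A collection of option sets of size at most $w$ is* $w$-coherent *if it satisfies K₁ and K₂, and satisfies K₀, K₃ and K₄ whenever the resulting set has size at most $w$. It is* extendible at size $q$ *if it has the same sets of size at most $q$ as some coherent collection.*

**Corollary 11.** *If $q\ge1$ and $w\ge d^2q^2$, then every $w$-coherent collection is extendible at size $q$. If $d\ge3$, $q\ge3$ and $q\le w<\kappa dq^2/2$, then some $w$-coherent collection is not.*

For a fixed number $d\ge3$ of states, guaranteeing coherence at size $q$ thus requires the axioms up to a size that is quadratic in $q$, and no further.

## 6 Inferences that do not depend on ties

For $\varepsilon>0$, let $\mathcal A+\varepsilon$ be the assessment that is obtained by adding $\varepsilon$ to every option in every set of $\mathcal A$. This weakens the assessment slightly.

*Example 1.4.* The options $f$ with $f(1)+f(2)+f(3)>0$ and $f(1)+2f(2)+4f(3)>0$ form a coherent cone. For every $\varepsilon>0$, it contains all the options of $\mathcal A+\varepsilon$, but neither $s_1$ nor $s_2$. So the dealer's inference relies on exact ties. ◊

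Ties are the only cause of the multiplicative growth in Theorem 7.

**Proposition 12.** *Let $k,q\ge1$, let the sets in $\mathcal A$ have at most $k$ options and let $S$ have at most $q$. If $S\in\operatorname{Ex}(\mathcal A+\varepsilon)$ for some $\varepsilon>0$, then $S$ has a derivation from $\mathcal A$ of width at most $k+2q$, whatever the number of states.*

Even then, all derivations can be very long.

**Theorem 13.** *There is a $\beta>1$ such that the following holds for all sufficiently large $q$. There are a consistent assessment $\mathcal A$ on three states, with at most $6q$ sets of three options each, a set $S$ with $q$ options and an $\varepsilon>0$, such that $S\in\operatorname{Ex}(\mathcal A+\varepsilon)$ and every $2$-derivation of $S$ from $\mathcal A$ has length at least $\beta^q$.*

## 7 Conclusion and future work

That option sets can be kept small during exact inference is a special feature of two states. For any fixed larger number of states, the width that is needed in the worst case is of order $kq$. Our lower bounds use no complexity assumptions. They concern derivations, however, and say nothing about algorithms of a different kind.

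We have not determined the exact dependence on the number of states: for $k\ge3$, it lies between linear and quadratic. It would also be useful to have an efficient procedure that finds narrow derivations, since the proof of Theorem 8 only shows that they exist.

## Appendix

**Proof of Lemma 1.** Let $K$ consist of the option sets that meet $D$. It satisfies K₀ and K₁ because $0\notin D$, it satisfies K₂ because $\mathscr V_{>0}\subseteq D$, and it clearly satisfies K₄. If $A$ and $B$ meet $D$, then some $\mathbf u\in A\times B$ has both components in $D$, and so $\boldsymbol\lambda(\mathbf u)\mathbf u\in D$. This gives K₃. Hence $K$ is coherent and includes $\mathcal A$. ∎

**Proof of Proposition 4.** Every coherent collection that includes $\mathcal A$ contains all derivable sets. Conversely, if $\{0\}$ is not derivable, then the derivable sets form a coherent collection that includes $\mathcal A$, and hence $\operatorname{Ex}(\mathcal A)$. If $\{0\}$ is derivable, then so is every option set, by K₀ and K₄. ∎

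The proof of Theorem 7 needs a combinatorial and a geometric ingredient. Consider $N$ *sites* and the three *colours* $1,2,3$. A *constraint* consists of three distinct sites, each with a colour. Given a set $I$ of positions in a list of constraints, a site is *private* in $I$ if it occurs in exactly one of the constraints at those positions. The next lemma is a three-colour version of the counting argument in [2,4].

**Lemma 14.** *There are $\gamma>0$ and $N_0\ge1/\gamma$ such that, for all $N\ge N_0$, some list of $30N$ constraints has the following properties:*

*(a) every colouring of the sites agrees with some constraint on all three of its sites;*

*(b) every set $I$ of at most $\gamma N$ positions has at least $|I|/2$ private sites.*

*Proof.* Choose the constraints independently and uniformly. Then (a) fails with probability at most $3^N(26/27)^{30N}$, which tends to zero.

If $i$ constraints involve at least $7i/4$ sites, then at least $2(7i/4)-3i=i/2$ of these are private. Let $j=\lfloor7i/4\rfloor$, and assume that $7i/4\le N$. The probability that some $i$ constraints involve at most $j$ sites is at most
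$$\binom{30N}{i}\binom Nj\Big(\frac jN\Big)^{3i}\le\Big(\frac{30eN}{i}\Big)^ie^{7i/4}\Big(\frac{7i}{4N}\Big)^{5i/4}=\Big(M\,(i/N)^{1/4}\Big)^i,$$
where $M$ is an absolute constant. Choose $\gamma\le1/2$ with $M\gamma^{1/4}\le1/4$. Then (b) fails with probability at most $\sum_{i\ge1}4^{-i}=1/3$. So for large $N$, both properties hold with positive probability. ∎

For the geometric ingredient, fix $d\ge3$, $k\ge3$ and $q\ge1$. For every positive integer $i$, let
$$E_i(f)=f(1)+if(2)+i^2f(3)+\sum_{x=4}^df(x),\qquad s_i=(i^2,-2i,1,0,\dots,0). \tag{1}$$
Then $E_i$ is strictly positive on $\mathscr V_{>0}$, and $E_j(s_i)=(j-i)^2$. We let $S=\{s_1,\dots,s_q\}$ and $L=\lfloor(d-1)/2\rfloor$. The sites are the pairs $(i,t)$ with $1\le i\le q$ and $1\le t\le L$. Their number is $N=qL\ge dq/4$.

For each $i\le q$, choose linearly independent options $e_{i,1},\dots,e_{i,2L}$ in the kernel of $E_i$, with $e_{i,1}=s_i$. With $j$ ranging over $\{1,\dots,q+1\}$, define
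$$\Lambda_0=\{f:E_j(f)>0\text{ for all }j\},$$
$$\Lambda_i=\{f\in\operatorname{span}(e_{i,1},\dots,e_{i,2L}):E_j(f)>0\text{ for all }j\ne i\}.$$
The sets $\Lambda_0,\dots,\Lambda_q$ are disjoint convex cones that do not contain $0$. For $f=\sum_mz_me_{i,m}\in\Lambda_i$, with $i\ge1$, let $t$ be the largest index with $(z_{2t-1},z_{2t})\ne(0,0)$. We call $(i,t)$ the *site* of $f$, and $(z_{2t-1},z_{2t})$ its *lead*.

For $1\le j\le k$, consider the plane vectors
$$y_{1,j}=(1,j),\qquad y_{2,j}=(-1,k+j),\qquad y_{3,j}=(1,-2k-j).$$
For a site $\sigma=(i,t)$, a colour $\alpha$ and $y_{\alpha,j}=(y',y'')$, let
$$a_{\sigma,\alpha,j}=s_i+\delta\,(y'e_{i,2t-1}+y''e_{i,2t}).$$
Here $\delta\in(0,1)$ is so small that each of these options lies in its cone $\Lambda_i$. The option $a_{\sigma,\alpha,j}$ has site $\sigma$. Its lead is $(\delta y',\delta y'')$ if $t>1$, and $(1+\delta y',\delta y'')$ if $t=1$.

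A *setting* $\pi$ assigns to every site $\sigma$ one of the options $a_{\sigma,\alpha,j}$. We let $D_\pi$ consist of $\Lambda_0$, together with every $f\in\Lambda_1\cup\dots\cup\Lambda_q$ whose lead is a positive multiple of the lead of $\pi(\sigma)$, where $\sigma$ is the site of $f$. Thus $\pi(\sigma)\in D_\pi$, and changing $\pi$ at $\sigma$ only affects the membership of options with site $\sigma$.

**Lemma 15.** *These options and settings have the following properties.*

*(a) For fixed $\sigma$ and $\alpha$, the leads of $a_{\sigma,\alpha,1},\dots,a_{\sigma,\alpha,k}$ lie on distinct rays.*

*(b) For $\sigma=(i,t)$, the option $s_i$ is a positive linear combination of any three options $a_{\sigma,1,j_1}$, $a_{\sigma,2,j_2}$ and $a_{\sigma,3,j_3}$.*

*(c) Every $D_\pi$ is a coherent cone that does not meet $S$.*

*Proof.* (a) These leads have the same non-zero first coordinate and distinct second coordinates.

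(b) The vectors $y_{1,j_1}+y_{2,j_2}$ and $y_{2,j_2}+y_{3,j_3}$ have first coordinate zero. Their second coordinates are $k+j_1+j_2>0$ and $-k+j_2-j_3<0$. Hence some convex combination of $y_{1,j_1}$, $y_{2,j_2}$ and $y_{3,j_3}$ vanishes. The same combination of the three options equals $s_i$.

(c) Clearly $\mathscr V_{>0}\subseteq\Lambda_0\subseteq D_\pi$ and $0\notin D_\pi$, and $D_\pi$ is closed under positive scaling. Let $f,g\in D_\pi$. Unless both lie in the same $\Lambda_i$ with $i\ge1$, their sum is in $\Lambda_0$. So suppose that they do. If their sites differ, then $f+g$ has the site and lead of the one with the larger index $t$. If their sites are equal, their leads lie on the same ray, and $f+g$ has that site and a lead on that ray. In both cases, $f+g\in D_\pi$.

Finally, $s_i$ has lead $(1,0)$, whereas the lead of every $a_{\sigma,\alpha,j}$ has a non-zero second coordinate. So $s_i\notin D_\pi$. ∎

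**Proof of Theorem 7.** First assume that $N\ge N_0$, and take a list of $n=30N\le15dq$ constraints from Lemma 14. Let $k'=\lfloor k/3\rfloor\ge k/5$. For the constraint at position $\ell$, let $A_\ell$ consist of the options $a_{\sigma,\alpha,j}$ with $j\le k'$, where $(\sigma,\alpha)$ runs through its three coloured sites. Let $\mathcal A=\{A_1,\dots,A_n\}$.

The coherent cone $\{f:E_{q+1}(f)>0\}$ contains all these options, so $\mathcal A$ is consistent.

Consider any $\mathbf u\in\times_\ell A_\ell$. We claim that its components use all three colours at some site. Otherwise, colour every site with a colour that $\mathbf u$ does not use there. By Lemma 14(a), some constraint agrees with this colouring, and then $\mathbf u$ has no component in the corresponding $A_\ell$, a contradiction. Lemma 15(b) and Theorem 2 now give $S\in\operatorname{Ex}(\mathcal A)$.

To bound the width, we use a measure as in [2]. Say that a setting $\pi$ *satisfies* $I\subseteq\{1,\dots,n\}$ if $D_\pi$ meets $A_\ell$ for all $\ell\in I$. For an option set $T$, let $\mu(T)$ be the least size of a set $I$ such that $D_\pi$ meets $T$ whenever $\pi$ satisfies $I$. This is well defined, because no setting satisfies $\{1,\dots,n\}$, by Lemmas 1 and 15(c). The measure has three properties.

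1. $\mu(A_\ell)\le1$ for all $\ell$.
2. If $T\in\operatorname{Ex}(\{T_1,\dots,T_m\})$, then $\mu(T)\le\sum_i\mu(T_i)$. This follows from Lemma 1, by taking the union of the corresponding sets $I$.
3. $\mu(S)>\gamma N$. As no $D_\pi$ meets $S$, it suffices to show that every $I$ with $|I|\le\gamma N$ is satisfied by some setting. We use induction on $|I|$. A non-empty $I$ has a private site $\sigma$, which belongs to some $\ell\in I$. Take a setting that satisfies $I\setminus\{\ell\}$, and change it at $\sigma$ to an option of $A_\ell$ with that site.

Given an $r$-derivation of $S$, let $T$ be its first set with $\mu(T)>\gamma N/r$. It exists by the third property. The first two properties and $\gamma N\ge1$ give $\mu(T)\le\gamma N$. Let $I$ attain $\mu(T)$. By Lemma 14(b), it has at least $\gamma N/(2r)$ private sites.

Let $\sigma$ be one of these, and suppose that it occurs with colour $\alpha$ at position $\ell\in I$. By the minimality of $I$, some setting $\pi$ satisfies $I\setminus\{\ell\}$ while $D_\pi\cap T=\emptyset$. For any $j\le k'$, change $\pi(\sigma)$ to $a_{\sigma,\alpha,j}$. As $\sigma$ is private, the new setting $\pi'$ satisfies $I$. So $D_{\pi'}$ contains some $f_{\sigma,j}\in T$. Since $f_{\sigma,j}\notin D_\pi$, this option has site $\sigma$, and its lead lies on the same ray as that of $a_{\sigma,\alpha,j}$.

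By Lemma 15(a), the options $f_{\sigma,j}$ are all distinct. Hence
$$|T|\ge k'\,\frac{\gamma N}{2r}\ge\frac{\gamma}{40}\cdot\frac{kdq}{r}.$$

If $N<N_0$, fix one site $\sigma$ and assess the three sets $\{a_{\sigma,\alpha,j}:j\le k\}$, for $\alpha=1,2,3$. As before, this assessment is consistent and its natural extension contains $S$. Every $r$-derivation of $S$ contains an assessed set, because otherwise, by Lemma 1, all of its sets would meet every $D_\pi$. So its width is at least $k\ge kdq/(4N_0)$.

The theorem therefore holds with $\kappa=\min\{\gamma/40,1/(4N_0)\}$. ∎

We now prepare for the upper bounds. Fix a finite assessment $\mathcal A$ whose sets have at most $k$ options, and an integer $w\ge k$. Let $F$ be the finite set that consists of the non-zero options in the sets of $\mathcal A$ and the $d$ unit vectors.

Call an option set $T$ *free* if $|T|\le w$ and $T$ has no derivation from $\mathcal A$ of width at most $w$. Free sets play the part of the positions in the game characterisation of resolution width [1]. By K₄, subsets of free sets are free. For free $T$ with $|T|<w$, let
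$$D_T=\{f\in\mathscr V:T\cup\{f\}\text{ is not free}\}.$$

**Lemma 16.** *$D_T$ is a coherent cone that does not meet $T$. If $Z\supseteq T$ is free and $|Z|<w$, then $D_T\subseteq D_Z$.*

*Proof.* Since $T$ is free, $D_T$ does not meet $T$, and by K₀ and K₄ it does not contain $0$. It includes $\mathscr V_{>0}$ by K₂ and K₄.

Let $f,g\in D_T$ and $(\lambda_1,\lambda_2)\in\mathbb R^{2,+}$. Apply K₃ to $T\cup\{f\}$ and $T\cup\{g\}$, sending the pair $(f,g)$ to $\lambda_1f+\lambda_2g$ and every other pair to a component that lies in $T$. The result is $T\cup\{\lambda_1f+\lambda_2g\}$, which has size at most $w$. So $D_T$ is a convex cone. The last claim follows from K₄. ∎

The next lemma shows that one extra option can stand in for all the options of $F$ on the negative side of a suitable hyperplane. Its proof cuts a small slice off a convex set at an extreme point, as in Choquet's lemma [3]. Cutting at extreme points is also the idea behind disjunctive cutting plane methods such as [13].

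**Lemma 17.** *Let $T$ be free, with $|T|<w$. Let $W\ne\{0\}$ be a subspace that is spanned by $D_T\cap W$, and let $s\in W\setminus D_T$. Then there are an option $c$ and a non-zero linear functional $\varphi$ on $W$ such that:*

*(a) $\varphi\ge0$ on $D_T\cap W$, and $\varphi(s)\le0$;*

*(b) $T\cup\{c\}$ is free;*

*(c) if $Z\supseteq T\cup\{c\}$ is free and $|Z|<w$, then $Z\cup\{f\}$ is free for all $f\in F\cap W$ with $\varphi(f)<0$.*

*Proof.* The convex cone $D_T\cap W$ spans $W$, so it has an interior point $g$ relative to $W$. We use the following form of the separating hyperplane theorem: if a convex cone $C\subseteq W$ has $g$ as an interior point and $h\in W\setminus C$, then some linear functional $\psi$ on $W$ satisfies
$$\psi\ge0\text{ on }C,\qquad\psi(g)=1,\qquad\psi(h)\le0. \tag{2}$$

Let $Q$ be the set of linear functionals $\psi$ on $W$ with $\psi\ge0$ on $D_T\cap W$ and $\psi(g)=1$. It is closed and convex, and it is bounded because $g$ is an interior point. By (2), it has an element with $\psi(s)\le0$. So it has an extreme point $\varphi$ with $\varphi(s)\le0$. This gives (a).

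Let $F^-=\{f\in F\cap W:\varphi(f)<0\}$ and
$$Q'=\{\psi\in Q:\psi(f)\ge0\text{ for some }f\in F^-\}.$$
Since $F^-$ is finite, $Q'$ is compact, and so is its convex hull. This hull does not contain $\varphi$, because $\varphi\notin Q'$ and $\varphi$ is extreme in $Q$. By strict separation, there is a $c\in W$ with
$$\varphi(c)<0\qquad\text{and}\qquad\psi(c)>0\text{ for all }\psi\in Q'.$$
Here we have made the separating level zero by subtracting a multiple of $g$. If $Q'$ is empty, we take $c=-g$. Since $\varphi(c)<0$, we have $c\notin D_T$, which is (b).

For (c), suppose that some $f\in F^-$ belongs to $D_Z$. By Lemma 16, the convex cone $D_Z\cap W$ includes $D_T\cap W$ and does not contain $c$. So (2) provides a $\psi\in Q$ with $\psi(f)\ge0$ and $\psi(c)\le0$. The first inequality says that $\psi\in Q'$, which contradicts the second. ∎

For $G\subseteq F$, call $T$ *$G$-safe* if $T\cup Y$ is free for all $Y\subseteq G$ with $|Y|\le k$. Subsets of $G$-safe sets are $G$-safe. For $m\ge0$, let
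$$b_m=m+(k-1)\tbinom m2,\qquad b'_m=b_m+(k-1)m,$$
so that $b_0=0$ and $b_{m+1}=b'_m+1$.

**Lemma 18.** *Let $S$ be an option set, $s\in S\cup\{0\}$ and $\rho\le w-k$. Let $\mathcal G$ be a family of subsets of $F$, and assume that every free $T\supseteq S$ with $|T|\le\rho$ is $G$-safe for some $G\in\mathcal G$. Consider an $m$-dimensional subspace $W$ and a free set $T\supseteq S$ such that*

*(i) $|T|\le\rho-b_m$ and $D_T\cap W$ spans $W$, or*

*(ii) $|T|\le\rho-b'_m$.*

*Then there are a $G\in\mathcal G$ and a convex cone $H\subseteq W\setminus\{0,s\}$ such that $T$ is $\big(G\cup((F\cap W)\setminus H)\big)$-safe.*

*Proof.* We use induction on $m$. For $m=0$, we have $F\cap W=\emptyset$, so both cases follow from the assumption, with $H=\emptyset$. Let $m\ge1$.

*Case (i).* Apply Lemma 17 to $T$ and $W$, with $s$ if $s\in W$ and with $0$ in its place otherwise. This is allowed because $D_T$ does not meet $S\cup\{0\}$. The set $T'=T\cup\{c\}$ is free and has size at most $\rho-b'_{m-1}$. Let $W'\subseteq W$ be the kernel of $\varphi$. Case (ii) in dimension $m-1$ provides a $G\in\mathcal G$ and a convex cone $H'\subseteq W'\setminus\{0,s\}$ such that $T'$ is $G'$-safe, where
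$$G'=G\cup((F\cap W')\setminus H').$$
Let $H=H'\cup\{f\in W:\varphi(f)>0\}$. This is a convex cone that contains neither $0$ nor $s$.

Take any $Y\subseteq G\cup((F\cap W)\setminus H)$ with $|Y|\le k$. Then $T'\cup(Y\cap G')$ is free. Every other $f\in Y$ lies in $F\cap W$ and has $\varphi(f)<0$. By Lemma 17(c), we can add these options one at a time without losing freeness, because before each addition the set has size at most $\rho+k-1<w$. Hence $T'\cup Y$ is free, and so is $T\cup Y$.

*Case (ii).* For $j=0,1,\dots$, we construct a free set $T_j\supseteq T$ and a $j$-dimensional subspace $U_j\subseteq W$ such that
$$|T_j|\le|T|+(k-1)j\qquad\text{and}\qquad D_{T_j}\cap U_j\text{ spans }U_j.$$
We start with $T_0=T$ and $U_0=\{0\}$.

At stage $j\le m$, we have $|T_j|\le\rho-b_m\le\rho-b_j$. So case (i), which is now known in all dimensions up to $m$, provides a $G\in\mathcal G$ and a convex cone $H\subseteq U_j\setminus\{0,s\}$ such that $T_j$ is $\big(G\cup((F\cap U_j)\setminus H)\big)$-safe. If $T_j$ is also $\big(G\cup((F\cap W)\setminus H)\big)$-safe, then so is $T$, and we are done. This certainly happens when $j=m$.

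Otherwise, $T_j\cup Y$ is not free for some $Y\subseteq G\cup((F\cap W)\setminus H)$ with $|Y|\le k$. The set $T_j\cup(Y\cap(G\cup U_j))$ is free. Add the remaining options of $Y$ to it one at a time. Let $f$ be the first whose addition destroys freeness, and let $T_{j+1}$ be the set just before this addition. Then $T_{j+1}$ is free, $|T_{j+1}|\le|T_j|+k-1<w$ and $f\in D_{T_{j+1}}$. Moreover, $f\in W\setminus U_j$. By Lemma 16, we can continue with $U_{j+1}=U_j+\mathbb Rf$. ∎

**Proof of Theorem 8.** By Proposition 4, every set in $\operatorname{Ex}(\mathcal A)$ belongs to the natural extension of a finite part of $\mathcal A$. So we may assume that $\mathcal A$ is finite. Let $w=k+q+qb_d$, which is the first bound in the statement. We show that a free set $S$ with $|S|\le q$ does not belong to $\operatorname{Ex}(\mathcal A)$.

List the options of $S$ as $s^1,\dots,s^q$, padding with zeros if necessary. Let $\rho_i=w-k-ib_d$ and $\mathcal G_0=\{\emptyset\}$. For $1\le i\le q$, let $\mathcal G_i$ consist of all sets $F\setminus(H_1\cap\dots\cap H_i)$, where each $H_j$ is a convex cone that contains neither $0$ nor $s^j$.

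We claim that every free $T\supseteq S$ with $|T|\le\rho_i$ is $G$-safe for some $G\in\mathcal G_i$. This is trivial for $i=0$. The step from $i-1$ to $i$ is Lemma 18(i), with $W=\mathscr V$, $s=s^i$, $\rho=\rho_{i-1}$ and $\mathcal G=\mathcal G_{i-1}$. That case applies because $D_T\supseteq\mathscr V_{>0}$ spans $\mathscr V$.

Since $\rho_q=q$, we find that $S$ is $(F\setminus D)$-safe for some convex cone $D=H_1\cap\dots\cap H_q$ that does not meet $S\cup\{0\}$. In particular, every subset of $F\setminus D$ of size at most $k$ is free. The singletons of the unit vectors are not free, and neither are the sets $A\setminus\{0\}$ with $A\in\mathcal A$. So $D$ contains the unit vectors, which makes it a coherent cone, and it meets every set in $\mathcal A$. By Lemma 1, $S\notin\operatorname{Ex}(\mathcal A)$.

For the second inequality, note that $w=k+2q+kq\le4kq$ if $d=2$, and that $w\le kq\big(d+2+\binom d2\big)\le kd^2q$ if $d\ge3$. ∎

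**Proof of Proposition 5.** Every derivation contains its conclusion, so $w(d,k,q)\ge q$. Let $u=(1,-1,0,\dots,0)$. The set $\{u\}$ follows from $\{u,2u,\dots,ku\}$, but not from the empty assessment. So $w(d,k,q)\ge k$.

Now let $d=2$. It is shown in [8, Section 6] that any option set can be reduced to at most two options by repeating the following step: delete an option $u$ from the current set $A$ if $u\le\lambda v$ for some $\lambda\ge0$ and some other $v\in A$.

Such a step can be derived in width $|A|$. If $p=\lambda v-u$ is non-zero, apply K₃ to $A$ and $\{p\}$, keeping all options except $u$, and replacing $u$ by $(u+p)/\lambda=v$ if $\lambda>0$ and by $u+p=0$ if $\lambda=0$. If $p=0$, then either $u=0$, or K₃ can rescale $u$ to $v$. In all cases, K₀ and K₄ then give $A\setminus\{u\}$.

Given $S\in\operatorname{Ex}(\mathcal A)$, reduce all assessed sets in this way, and reduce $S$ to a subset $S'$. By K₄, the reduced assessment has the same natural extension as $\mathcal A$, and this extension contains $S'$. By Theorem 8 with $d=k=q=2$, the set $S'$ can be derived from the reduced assessment in width at most $10$. A final application of K₄ gives $S$. ∎

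**Proof of Corollary 9.** The upper bound is Theorem 8. The lower bound follows from Theorem 7 with $r=2$ if $k\ge3$, and from $w(d,k,q)\ge q$ if $k\le2$. ∎

**Proof of Corollary 11.** Let $K$ be $w$-coherent, with $w\ge d^2q^2$, and let $\mathcal A$ consist of its sets of size at most $q$. By Theorem 8, every set of size at most $q$ in $\operatorname{Ex}(\mathcal A)$ has a derivation of width at most $w$, and therefore belongs to $K$. In particular, $\{0\}\notin\operatorname{Ex}(\mathcal A)$. So $\operatorname{Ex}(\mathcal A)$ is coherent, and it has the same sets of size at most $q$ as $K$.

For the second claim, take $\mathcal A$ and $S$ from Theorem 7 with $k=q$. Let $K$ consist of the sets that have a derivation from $\mathcal A$ of width at most $w$. Since $\mathcal A$ is consistent, $K$ is $w$-coherent. It includes $\mathcal A$ and does not contain $S$. All of these sets have size at most $q$, and every coherent collection that includes $\mathcal A$ contains $S$. ∎

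**Proof of Proposition 12.** As before, we may assume that $\mathcal A$ is finite. Let $w=k+2q$, and suppose that $S$ is free. List its options as $s^1,\dots,s^q$, padding with zeros. Starting from $T_0=S$, apply Lemma 17 to $T_{i-1}$, $W=\mathscr V$ and $s^i$, for $i=1,\dots,q$. This gives functionals $\varphi_i$ and free sets $T_i=T_{i-1}\cup\{c_i\}$ of size at most $2q$. Each $\varphi_i$ is non-zero and non-negative on $\mathscr V_{>0}$, so it is positive on positive constants.

By Lemma 17(c), the set $T_q$ stays free when we add up to $k$ options of $F$, each of which is negative under some $\varphi_i$. For $A\in\mathcal A$, the set $A\setminus\{0\}$ is not free. So it has an option $a$ with $\varphi_i(a)\ge0$ for all $i$. Hence the coherent cone
$$\mathscr V_{>0}\cup\{f:\varphi_i(f)>0\text{ for all }i\}$$
meets every set in $\mathcal A+\varepsilon$. It does not meet $S$, because $\varphi_i(s^i)\le0$ and a free set contains no option of $\mathscr V_{>0}$. By Lemma 1, this contradicts $S\in\operatorname{Ex}(\mathcal A+\varepsilon)$. ∎

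**Proof of Theorem 13.** We use the following result of Chvátal and Szemerédi [4]. There is a $\beta>1$ such that, for all large $q$, some set of at most $6q$ clauses, each with three literals in the variables $x_1,\dots,x_q$, is unsatisfiable and has no resolution refutation with fewer than $\beta^q$ clauses. Fix such a set of clauses.

We use the functionals (1) with $d=3$. For a positive integer $t$, let $z_t=(t^2-\frac34,-2t,1)$. Then $E_j(z_t)=(j-t)^2-\frac34$ is negative for $j=t$ and positive for all other positive integers $j$. Represent $x_i$ by $z_{3i+1}$ and $\neg x_i$ by $z_{3i+2}$. The clauses then become an assessment $\mathcal A$, which is consistent because $E_1$ is positive on all its options.

Choose $\varepsilon>0$ such that $E_j(\varepsilon)\le\frac14$ for all $j\le3q+3$, and let $S=\{h_1,\dots,h_q\}$, with
$$h_i=\tfrac12(z_{3i+1}+z_{3i+2})+\varepsilon .$$
As the clauses are unsatisfiable, every selection of one literal from each contains a complementary pair. The average of the corresponding options of $\mathcal A+\varepsilon$ is some $h_i$. So $S\in\operatorname{Ex}(\mathcal A+\varepsilon)$ by Theorem 2.

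For a truth assignment $\tau\in\{0,1\}^q$, let $D^\tau$ be the coherent cone of all options $f$ such that
$$E_j(f)>0\quad\text{for all }j\in\{3,6,\dots,3q+3\}\cup\{3i+1+\tau_i:1\le i\le q\}.$$
The option that represents a literal belongs to $D^\tau$ exactly when that literal is true under $\tau$. No $h_i$ belongs to $D^\tau$, because $E_{3i+1}(h_i)\le0$ and $E_{3i+2}(h_i)\le0$.

We claim that, for an arbitrary option $f$, the truth of $f\in D^\tau$ depends on at most one coordinate of $\tau$. This is clear if $E_j(f)\le0$ for some $j\in\{3,6,\dots,3q+3\}$. Otherwise, the polynomial $f(1)+f(2)t+f(3)t^2$ is positive at all these points. It can then be non-positive in at most one of the intervals between consecutive points, since each such interval contributes at least two zeros, counted with multiplicity. This proves the claim.

Hence, for every option set $T$, the statement that $D^\tau$ meets $T$ is either always true or equivalent to a non-tautological clause $\operatorname{cl}(T)$. The assessed sets give the original clauses, and $\operatorname{cl}(S)$ is the empty clause.

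We now go through a $2$-derivation of $S$ and build a resolution proof. For each set $T$ that has a clause, this proof will contain a subclause of $\operatorname{cl}(T)$. If $T$ is assessed, we add the original clause. Otherwise, by Lemma 1, $\operatorname{cl}(T)$ is a logical consequence of at most two clauses that are already in the proof. If one of these is a subclause of $\operatorname{cl}(T)$, we add nothing. If not, make all literals of $\operatorname{cl}(T)$ false. What remains of the two clauses is then non-empty and jointly unsatisfiable, so it consists of two complementary unit clauses. The resolvent of the two clauses is therefore a subclause of $\operatorname{cl}(T)$, and we add it.

We have added at most one clause for each option set, and we have reached the empty clause. So the $2$-derivation has length at least $\beta^q$. ∎
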